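# An Elementary Proof that Piecewise Programs Have Finitely Many Stationary Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui and Pang proved that several classes of piecewise quadratic programs have finitely many directional stationary values. This paper obtains these results from one short induction whose only tools are long division of polynomials and the implicit function theorem for a single equation. The proof allows pieces of any degree, any number of active pieces, and polynomial constraints without a constraint qualification. It therefore also covers the general case that Cui and Pang stated as a conjecture, which can otherwise be deduced from the Sard theorems of semialgebraic geometry.

## 1 Introduction.

A quadratic function may have a continuum of stationary points on a polyhedron, but Luo and Tseng [8, Lemma 3.1] showed that it takes only finitely many values at them. Cui and Pang [5] asked whether the same is true of the directional stationary points of a piecewise quadratic function. Their central result [5, Proposition 8] concerns a difference of two pointwise maxima of quadratic functions. It gives finitely many values over the stationary points at which at most two terms of the first maximum are active. They treated several other classes by separate arguments and conjectured that the restriction to two terms can be removed.

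Finiteness without this restriction follows from the nonsmooth Sard theorem of Bolte, Daniilidis, Lewis and Shiota [3, Corollary 9]; see also Ioffe [7], and see [6] for continuous selections of polynomials. Cui, Chang, Hong and Pang [4] pointed out that results of this kind can be drawn from subanalytic geometry, and that the theory behind such a derivation is advanced. We thus claim no novelty for the finiteness itself. Our purpose is to give a complete proof that needs neither this theory nor the matrix analysis of [5].

The idea is to treat the objective value as a coordinate. Given infinitely many feasible points with distinct values, we construct a feasible curve through one of them that is parameterized by the objective value. That point cannot be stationary. The curve is built one coordinate at a time, using division by a polynomial of least degree, a classical device from the elimination methods of Thomas [12] and Ritt [10]. The main result is Proposition 3, and its proof uses only Lemma 1 and Proposition 2. The later parts of the paper recover the remaining finiteness results of [5].

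## 2 Piecewise Polynomial Programs.

We call a continuous function $\psi:\Omega\subseteq\mathbb{R}^n\to\mathbb{R}$ *piecewise polynomial* if there are polynomials $p_1,\ldots,p_k$, its *pieces*, such that the index set

$$\mathcal{A}(x)\triangleq\{\,i \mid p_i(x)=\psi(x)\,\}$$

is nonempty for every $x\in\Omega$. One example is the difference-max function

$$\psi(x)=\max_{1\le i\le k_1}\psi_{1i}(x)-\max_{1\le j\le k_2}\psi_{2j}(x) \tag{1}$$

with quadratic $\psi_{1i}$ and $\psi_{2j}$, whose pieces are the differences $\psi_{1i}-\psi_{2j}$. Another is a *piecewise linear-quadratic* function, that is, one that is quadratic on each of finitely many polyhedra whose union is its domain.

If $p_i-\psi$ is nonzero at $\bar x$, then by continuity it is nonzero nearby. Hence

$$\mathcal{A}(x)\subseteq\mathcal{A}(\bar x)\quad\text{for all } x\in\Omega \text{ near } \bar x. \tag{2}$$

We study the program

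$$\underset{x\in X}{\text{minimize}}\ \ \psi(x),\qquad X\triangleq\{\,x\in\mathbb{R}^n\mid g_j(x)\le 0,\ j=1,\ldots,m\,\}\subseteq\Omega, \tag{3}$$

where the $g_j$ are polynomials, and we write $\mathcal{J}(x)\triangleq\{\,j\mid g_j(x)=0\,\}$. When $X$ is a polyhedron, the $g_j$ are taken to be affine. In that case, $\bar x\in X$ is *d(irectional)-stationary* if $\psi'(\bar x;x-\bar x)\ge0$ for every $x\in X$, where

$$\psi'(\bar x;v)\triangleq\lim_{\delta\downarrow0}\frac{\psi(\bar x+\delta v)-\psi(\bar x)}{\delta}.$$

The number $\psi(\bar x)$ is then a *d-stationary value*. Stationarity on non-polyhedral sets is discussed in Section 4.

## 3 Finiteness under Linear Constraints.

We begin with a lemma on polynomial equations. The variable $t$ will later be the objective value.

**Lemma 1.** Let $F$ be a finite family of real polynomials in $(t,x)\in\mathbb{R}\times\mathbb{R}^n$. Let $S$ be an infinite set of common zeros of $F$, no two of which have the same $t$-coordinate. Then there exist a point $(\bar t,\bar x)\in S$ and a $C^1$ curve $x(t)$, defined on an open interval containing $\bar t$, such that $x(\bar t)=\bar x$ and $f(t,x(t))\equiv0$ for all $f\in F$.

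**Proof.** We use induction on $n$. If $n=0$, each $f\in F$ is a univariate polynomial with infinitely many roots, so it is identically zero.

Let $n\ge1$ and write $(t,x)=(w,y)$, where $y=x_n$. Regard every polynomial as a polynomial in $y$ whose coefficients are polynomials in $w$. Degrees will refer to $y$. Call a nonzero polynomial a *pivot* if there are infinitely many points of $S$ at which it vanishes and its leading coefficient does not. Let $d$ be the least degree of a pivot, with $d=\infty$ if there is none. A polynomial of degree zero is its own leading coefficient, so $d\ge1$. We are free to replace $S$ by an infinite subset, and doing so creates no new pivots. We claim:

$(\ast)$ *If $\deg r<d$ and $r$ vanishes at all but finitely many points of $S$, then so does each coefficient of $r$.*

Indeed, if $r\neq0$, this holds for the leading coefficient because $r$ is not a pivot. Remove the leading term and repeat.

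• **Case 1:** $d=\infty$. By $(\ast)$, after we delete finitely many points, all coefficients of all $f\in F$ vanish on $S$. The $w$-parts of the points of $S$ still have distinct $t$-coordinates. The induction hypothesis therefore gives a point $(\bar w,\bar y)\in S$ and a $C^1$ curve $w(t)=(t,x_1(t),\ldots,x_{n-1}(t))$ through $\bar w$ along which all these coefficients vanish. Take $x_n(t)\equiv\bar y$.

• **Case 2:** $d<\infty$. Let $h$ be a pivot of degree $d$ with leading coefficient $a$. Shrink $S$ so that $h=0$ and $a\ne0$ at all of its points. The derivative $\partial h/\partial y$ has degree $d-1$ and leading coefficient $d\cdot a$. Since it is not a pivot, it vanishes at only finitely many points of $S$, which we delete. For each $f\in F$, long division by $h$ gives an integer $N_f\ge0$ and polynomials $u_f$ and $r_f$ such that

$$a^{N_f}f=u_f\,h+r_f,\qquad \deg r_f<d. \tag{4}$$

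Each $r_f$ vanishes on $S$. Apply $(\ast)$ and the induction hypothesis to the coefficients of the $r_f$, as in Case 1. We obtain a point $(\bar w,\bar y)\in S$ and a $C^1$ curve $w(t)=(t,x_1(t),\ldots,x_{n-1}(t))$ with $w(\bar t)=\bar w$ such that

$$r_f(w(t),y)=0\quad\text{for all } f\in F,\ \text{all } y\in\mathbb{R},\ \text{and all } t \text{ near } \bar t.$$

At $(\bar w,\bar y)$ we have $h=0$ and $\partial h/\partial y\ne0$. By the implicit function theorem, the scalar equation $h(w(t),y)=0$ has a $C^1$ solution $y=x_n(t)$ near $\bar t$ with $x_n(\bar t)=\bar y$. The right side of (4) vanishes along $(w(t),x_n(t))$. Since $a(w(t))\ne0$ for $t$ near $\bar t$, every $f\in F$ vanishes there as well. $\square$

To apply the lemma, we group points by their active sets, as is done in [8] and [5]. The next result does not require linear constraints.

**Proposition 2.** Let $\psi$ in (3) be piecewise polynomial. There is a finite set $E\subset\mathbb{R}$ with the following property. If $\bar x\in X$ and $\bar t\triangleq\psi(\bar x)\notin E$, then there is a $C^1$ curve $x(t)$ with $x(\bar t)=\bar x$ such that, for all $t$ near $\bar t$,

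$$p_i(x(t))=t\quad\forall\, i\in\mathcal{A}(\bar x),\qquad g_j(x(t))=0\quad\forall\, j\in\mathcal{J}(\bar x). \tag{5}$$

**Proof.** Let $E$ be the set of values of $\psi$ at the points of $X$ that have no such curve. Suppose that $E$ is infinite, and choose one such point for each value. Infinitely many of the chosen points $x$ share the same index sets $\mathcal{A}(x)=I$ and $\mathcal{J}(x)=J$. The corresponding pairs $(\psi(x),x)$ are common zeros of the polynomials $p_i(x)-t$ for $i\in I$ and $g_j(x)$ for $j\in J$. By Lemma 1, one of these points has a curve satisfying (5), which is a contradiction. $\square$

The main result follows by differentiation.

**Proposition 3.** A piecewise polynomial function has only finitely many d-stationary values on a polyhedron $X$. All of them belong to the set $E$ of Proposition 2.

**Proof.** Let $\bar x\in X$ with $\bar t=\psi(\bar x)\notin E$, and let $v\triangleq x'(\bar t)$ be the velocity of the curve in (5). Then

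$$\nabla p_i(\bar x)^Tv=1\quad\forall\, i\in\mathcal{A}(\bar x),\qquad \nabla g_j(\bar x)^Tv=0\quad\forall\, j\in\mathcal{J}(\bar x). \tag{6}$$

The $g_j$ are affine, so $\bar x+\delta v\in X$ whenever $|\delta|$ is small. By (2), the value of $\psi$ at this point is that of one of the finitely many pieces indexed by $\mathcal{A}(\bar x)$. Thus (6) gives

$$\psi(\bar x+\delta v)=\bar t+\delta+o(|\delta|)\quad\text{as }\delta\to0. \tag{7}$$

Hence $-v$ is a feasible direction with $\psi'(\bar x;-v)=-1$, and $\bar x$ is not d-stationary. $\square$

**Corollary 4.** On a polyhedron, every piecewise linear-quadratic function and every function of the form (1) has only finitely many d-stationary values.

This corollary contains Propositions 2(a), 4, 8 and 9(a) and Corollary 5 of [5]. Its assertion about (1) is the conjecture of that paper.

**Remark 5.** We compare the argument with the other proofs known to us.

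The proof of [5, Proposition 8] eliminates the constraints, introduces a multiplier $\lambda$, and inverts a matrix pencil $\lambda P-Q$ by the Cayley–Hamilton theorem. It then separates cases according to the zeros of rational functions of $\lambda$. The reliance on a single multiplier is what limits it to two active terms. It also uses $\det(\lambda P-Q)\not\equiv0$, which can fail, as it does for the Hessians of $x_1x_2$ and $x_1x_3$ on $\mathbb{R}^3$. The proof above has no multipliers and needs no such nondegeneracy.

The proof in [3] rests on the existence of Whitney stratifications and on a Sard theorem for each stratum. A more direct route is to use multipliers to identify each d-stationary value with a critical value of one of finitely many polynomial Lagrangians, and then to quote the fact that a polynomial has finitely many critical values. That fact carries the whole difficulty. Its usual proofs either combine Sard's theorem with the Tarski–Seidenberg theorem or decompose the critical set into finitely many components on which the polynomial is shown to be constant; see [2, 9]. Here it is the special case $k=1$, $X=\mathbb{R}^n$ of Proposition 3.

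Lemma 1 is an elementary form of the generic smoothness theorem of algebraic geometry. The closest antecedent of its proof is the triangular decomposition of polynomial systems [12, 10, 1], in which $a$ and $\partial h/\partial y$ are called the initial and the separant of $h$. Such a decomposition accounts for every solution, so it must follow every branch and prove that the branching terminates. We need a curve through only one point of an infinite set. This lets us discard points freely and make at most one choice of $h$ for each variable. $\square$

### 3.1 Composition with a univariate function.

Since (7) holds for both signs of $\delta$, it also handles composite objectives. The next result contains [5, Proposition 11], whose four classes of inner functions are all piecewise quadratic.

**Proposition 6.** Let $X$ be a polyhedron, let $\psi$ be piecewise polynomial, and let $\varphi:\mathbb{R}\to\mathbb{R}$ be convex or concave. Then $\varphi\circ\psi$ has at most $|E|+1$ d-stationary values on $X$.

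**Proof.** Let $\bar x$ be d-stationary for $\varphi\circ\psi$, with $\bar t=\psi(\bar x)\notin E$. The function $\varphi$ is locally Lipschitz and has one-sided derivatives, so (7) yields

$$\varphi'(\bar t;\pm1)=(\varphi\circ\psi)'(\bar x;\pm v)\ge0.$$

If $\varphi$ is convex, it follows that $\varphi(\bar t)=\min\varphi$. If $\varphi$ is concave, then $\varphi'(\bar t;1)+\varphi'(\bar t;-1)\le0$, so both derivatives vanish and $\varphi(\bar t)=\max\varphi$. In either case at most one d-stationary value lies outside $\varphi(E)$. $\square$

### 3.2 Convex and strictly concave pieces.

Two results of [5] on linearly constrained programs are of a different kind. One allows non-polynomial convex terms, and the other counts stationary points rather than values. Both have direct proofs, which we include for completeness. The argument for part (a) below is essentially that of [5].

**Proposition 7.** Let $X$ be a polyhedron.

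(a) If $\psi=\min_{1\le i\le k}\varphi_i$ with each $\varphi_i$ real-valued and convex on $X$, then $\psi$ has at most $k$ d-stationary values on $X$.

(b) If $\psi$ is piecewise polynomial with strictly concave pieces, then $\psi$ has only finitely many d-stationary points on $X$.

**Proof.** (a) Let $\bar x$ be d-stationary and choose $i$ with $\varphi_i(\bar x)=\psi(\bar x)$. Since $\psi\le\varphi_i$ and $\varphi_i$ is convex,

$$0\le\psi'(\bar x;x-\bar x)\le\varphi_i(x)-\varphi_i(\bar x)\quad\forall\,x\in X.$$

Thus $\psi(\bar x)=\min_X\varphi_i$.

(b) Suppose that two distinct d-stationary points $x$ and $z$ satisfy $\mathcal{A}(x)=\mathcal{A}(z)$ and $\mathcal{J}(x)=\mathcal{J}(z)$. Label them so that $\psi(x)\le\psi(z)$. The direction $x-z$ is feasible at $x$, and strict concavity gives

$$\nabla p_i(x)^T(x-z)<p_i(x)-p_i(z)=\psi(x)-\psi(z)\le0\quad\forall\,i\in\mathcal{A}(x).$$

By (2), $\psi'(x;x-z)<0$, which is a contradiction. So each pair of index sets belongs to at most one d-stationary point. $\square$

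Part (a) covers a convex function minus a finite maximum of concave functions, which is [5, Proposition 2(b)]. Every piecewise affine function on $\mathbb{R}^n$ is a difference of two finite maxima of affine functions [11]. Part (a) therefore also covers the sum of a convex and a piecewise affine function, which is [5, Proposition 2(c)]. Part (b) applies to (1) when the $\psi_{1i}$ are concave and the $\psi_{2j}$ are strictly convex. It gives [5, Proposition 9(b)] without the linear independence assumption made there.

## 4 Finiteness under Polynomial Constraints.

Now let the $g_j$ in (3) be arbitrary polynomials, and let $\Omega$ be open. The tangent cone $\mathcal{T}(\bar x;X)$ consists of the limits of quotients $(x^\nu-\bar x)/\tau_\nu$ with $x^\nu\in X$, $x^\nu\to\bar x$ and $\tau_\nu\downarrow0$. A point $\bar x\in X$ is *B(ouligand)-stationary* if $\psi'(\bar x;u)\ge0$ for every $u\in\mathcal{T}(\bar x;X)$, and $\psi(\bar x)$ is then a *B-stationary value*. Tangent vectors are usually obtained from a constraint qualification. We need none, because Proposition 2 supplies a feasible curve.

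**Proposition 8.** If $\psi$ is piecewise polynomial on the open set $\Omega$, then the program (3) has only finitely many B-stationary values.

**Proof.** Let $\bar x\in X$ with $\bar t=\psi(\bar x)\notin E$. Along the curve in (5), the active constraints remain zero and the others remain negative for $t$ near $\bar t$. So $x(t)\in X$, and its velocity $v=x'(\bar t)$ satisfies

$$-v=\lim_{\delta\downarrow0}\frac{x(\bar t-\delta)-\bar x}{\delta}\in\mathcal{T}(\bar x;X).$$

Since $\Omega$ is open, (2) and (6) again give (7). Hence $\psi'(\bar x;-v)=-1$, and $\bar x$ is not B-stationary. $\square$

The corresponding result [5, Proposition 13] concerns a quadratic function minus a finite maximum of quadratic functions, subject to

$$\beta_1\le\tfrac12x^TQx+c^Tx\le\beta_2,\qquad Ax\le b.$$

It assumes either that Abadie's constraint qualification holds at all B-stationary points or that one of the two quadratic inequalities is nowhere strict on the polyhedron. Proposition 8 shows that neither assumption is needed.

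## 5 Some Applications.

Sums, products, maxima and minima of finitely many piecewise polynomial functions are again piecewise polynomial. Indeed, these operations preserve continuity, and the new pieces are the old pieces or their sums or products. This makes the hypotheses above easy to check.

For example, the least-squares piecewise affine regression objective that motivated [5],

$$\frac1{2N}\sum_{\ell=1}^N\Big(y_\ell-\max_{1\le i\le k_1}\big((a^i)^Tx^\ell+\alpha_i\big)+\max_{1\le j\le k_2}\big((b^j)^Tx^\ell+\beta_j\big)\Big)^2,$$

is piecewise polynomial in the parameters $(a^i,\alpha_i,b^j,\beta_j)$. So is the least-squares loss, on a finite sample, of a feedforward network of rectified linear units of any depth. By Proposition 3, each has finitely many d-stationary values on any polyhedron of parameters.

Similarly, the regularized complementarity programs of [5, Section 5.1] have linear constraints and one quadratic inequality. When the objective is quadratic, or more generally piecewise polynomial on the whole space, Proposition 8 gives finitely many B-stationary values without a constraint qualification.
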